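# Smooth Backfitting for Hazard Rates with Time-Varying Effects and Misspecified Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth backfitting estimators of additive hazards are known to be asymptotically normal when the hazard is exactly additive and the covariate effects do not change with time. This paper removes both restrictions. The fitted hazard may contain time-varying effects and interactions of any order, and the true intensity need not have the fitted form. We prove joint asymptotic normality of all components around those of the closest structured fit. The result covers local polynomials of every degree and all bandwidths $h\to0$ with $nh^r/\log^6n\to\infty$, where $r$ is the largest dimension of a component. The limiting variance is determined by the residuals that accumulate while the covariates stay at one value. It equals the usual martingale variance for every component that involves time, but can exceed it by an arbitrary factor for time-constant covariates. We give standard errors that are consistent in both cases.

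## 1 Introduction

This paper develops limit theory for smooth backfitting of a structured hazard when the structure is arbitrary and need not be true. Smooth backfitting originates in additive regression, where Mammen, Linton and Nielsen (1999) defined it as a projection of the data. Bischofberger, Hiabu, Mammen and Nielsen (2025), henceforth BHMN, carried it over to counting processes. Their main theorems give normal limits at rate $n^{2/5}$ for the local constant and local linear estimators of an additive hazard, with bandwidth of order $n^{-1/5}$.

BHMN leave two questions open. First, they stress that their estimator targets the closest additive fit when additivity fails, but their theorems assume that it holds. Second, they name the model with time-varying effects $\alpha_j(t,z_j)$ as the next step, without treating it.

Theorem 2 below answers both questions. It applies to every hierarchical family of interactions, and it allows the intensity to depend on the past and on unobserved frailties. It also shows that the martingale variance does not survive misspecification in general, and it identifies the variance that replaces it. Even for a correct additive model the results go further, since they give uniform rates, faster rates for smoother hazards, and bandwidths almost as small as $1/n$. The next section places these results among earlier work.

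## 2 Structured hazards and related literature

The additive hazard $\alpha_0(t)+\sum_j\alpha_j(z_j)$ was estimated by marginal integration in Linton, Nielsen and van de Geer (2003) and by smooth backfitting in BHMN. Aalen's model $\sum_j\beta_j(t)z_j$ allows the effects to change with time but forces them to be linear. Both are contained in
$$\alpha(t,z)=\alpha_0(t)+\sum_{j=1}^d\alpha_j(t,z_j).\tag{1}$$

Zhang, Park and Wang (2013) studied smooth backfitting for the longitudinal regression analogue of (1). For general interaction structures, Stone (1994) and Huang, Kooperberg, Stone and Truong (2000) obtained $L_2$ rates of spline estimators around the best approximation, the latter for log-hazards. In regression, pointwise limits for interactions are given by Sperlich, Tjøstheim and Yang (2002) and Cho and Liu (2026). Yu, Park and Mammen (2008) treat smooth backfitting around a best additive approximation. Local polynomial smooth backfitting appears in Jeon, Lee, Mammen and Park (2022), and the recent expansion of Kim and Choi (2026) requires $nh^2\to\infty$ for additive regression.

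Robust variances built from individual residuals are classical for finite-dimensional parameters (Lin and Wei, 1989; Lin, Wei, Yang and Ying, 2000). It is also known from clustered data that dependence within individuals can drop out of the variance of a kernel estimator (Lin and Carroll, 2000). Formula (7) gives the exact contribution of this dependence for an arbitrary covariate process.

The proof in BHMN does not extend to our setting. It needs the residual process to be a martingale. It also needs the projections between component spaces to be compact, as in Hiabu, Mammen and Meyer (2023), and this fails when two components share a coordinate. We work instead with $L_2$ norms that put small atoms at the point of interest. The use of a matrix Bernstein inequality is borrowed from series estimation (Belloni, Chernozhukov, Chetverikov and Kato, 2015; Chen and Christensen, 2015).

## 3 The structured hazard model

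We observe $n$ independent copies $(N_i,Y_i,Z_i)$ of $(N,Y,Z)$ on $[0,1]$. Here $N$ is a counting process with intensity $\lambda$. The at-risk indicator $Y$ and the $[0,1]^d$-valued covariate process $Z$ are predictable, and $d$ is fixed. This covers left truncation, right censoring and recurrent events. The filtration may contain unobserved variables.

Put $X(t)=(t,Z(t))\in\mathcal X=[0,1]^{d+1}$, with coordinates indexed by $0,\dots,d$. The exposure $E$ and the rate $\alpha$ are defined by
$$\mathbb E\int f(X)Y\,dt=\int fE\,dx,\qquad \mathbb E\int f(X)\,dN=\int f\alpha E\,dx$$
for bounded Borel $f$. In the multiplicative intensity model of BHMN, $\alpha$ is the conditional hazard.

A *structure* is a family $\mathcal S$ of subsets of $\{0,\dots,d\}$ that contains all singletons and is closed under taking subsets. Let $r=\max_{S\in\mathcal S}|S|$. The additive structure has $r=1$, and (1) has the maximal sets $\{0,j\}$. For $B\in\mathcal S$, let $\mathcal A^B$ be the space of sums of bounded Borel functions of $x_S$, over $B\subseteq S\in\mathcal S$. Write $\mathcal A=\mathcal A^\emptyset$.

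Our target is the projection $\alpha^\circ$ of $\alpha$ onto $\mathcal A$ in $L_2(E\,dx)$. It is characterised by
$$\int(\alpha-\alpha^\circ)fE\,dx=0,\qquad f\in\mathcal A.\tag{2}$$
We say that *the model holds* if $\lambda=\alpha^\circ(X)Y$. We do not assume this, so the residual process $dR=dN-\alpha^\circ(X)Y\,dt$ need not be a martingale.

Let $I_j$ denote integration over $x_j\in[0,1]$, and let $I_{-S}=\prod_{j\notin S}I_j$. The components of a function $f$ are
$$f_A=\prod_{j\in A}(1-I_j)\,I_{-A}f.$$
Thus $f_A$ depends only on $x_A$ and integrates to zero in each of these coordinates. For $f\in\mathcal A$ we have $f=\sum_{A\in\mathcal S}f_A$.

## 4 The smooth backfitting estimator of structured hazards

### 4.1 The estimator via least squares

Let $k$ be a kernel and $K(v)=\prod_jk(v_j)$. As in BHMN we use the boundary-corrected kernels
$$k_h(y,u)=\frac{k((y-u)/h)}{\int_0^1k((s-u)/h)\,ds},\qquad K_h(y,u)=\prod_{j=0}^dk_h(y_j,u_j).$$

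Fix a degree $p\ge0$. Let $\Gamma$ be the set of multi-indices $\gamma$ with $|\gamma|\le p$ and $\operatorname{supp}\gamma\in\mathcal S$. Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials for the weight $k$. Put $\pi_\gamma(v)=\prod_j\pi_{\gamma_j}(v_j)$ and $\pi=(\pi_\gamma)_{\gamma\in\Gamma}$. Near $y$ we fit the polynomial $u\mapsto\theta(y)^T\pi((u-y)/h)$, with coefficients in
$$\mathcal H=\{(\theta_\gamma)_{\gamma\in\Gamma}:\theta_\gamma\in\mathcal A^{\operatorname{supp}\gamma}\}.$$

Let $\hat M$ and $\hat O$ be the sample means of
$$m_i(y)=\int(\pi\pi^T)\Big(\frac{X_i-y}h\Big)K_h(y,X_i)Y_i\,dt,\qquad o_i(y)=\int\pi\Big(\frac{X_i-y}h\Big)K_h(y,X_i)\,dN_i.$$
Up to a term free of $\theta$, the smoothed least squares criterion is $\int(\theta^T\hat M\theta-2\theta^T\hat O)\,dy$. Its first order conditions on $\mathcal H$ are
$$I_{-S}(\hat M\theta-\hat O)_\gamma=0,\qquad \operatorname{supp}\gamma\subseteq S\in\mathcal S.\tag{3}$$
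Let $\hat\theta\in\mathcal H$ solve (3) at every point. The estimator is $\hat\alpha=\pi(0)^T\hat\theta$. For the additive structure and $p=0,1$, the criterion is that of BHMN.

### 4.2 The backfitting algorithm

For a maximal $S\in\mathcal S$, let $\Gamma_S=\{\gamma\in\Gamma:\operatorname{supp}\gamma\subseteq S\}$ and $\hat M_S=(I_{-S}\hat M_{\gamma\gamma'})_{\gamma,\gamma'\in\Gamma_S}$.

1. Choose $\theta^{[0]}\in\mathcal H$.
2. For each maximal $S$ in turn, add $\hat M_S^{-1}\big(I_{-S}(\hat O-\hat M\theta)_\gamma\big)_{\gamma\in\Gamma_S}$ to the coordinates $\Gamma_S$ of the current $\theta$.
3. Repeat step 2, and call the result of $l$ cycles $\theta^{[l]}$.

Only marginals of $\hat M$ on unions of two sets in $\mathcal S$ have to be computed.

### 4.3 Asymptotic properties of the estimator

We make the following assumptions.

- **A1** The exposure $E$ is continuous and strictly positive on $\mathcal X$.
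- **A2** $\lambda\le CY$ for a constant $C$.
- **A3** The kernel $k$ is a symmetric Lipschitz probability density with support $[-1,1]$.
- **A4** $h\to0$ and $nh^r/\log^6n\to\infty$.
- **A5** The rate $\alpha$ is continuous, and $\alpha^\circ\in C^{p+1}(\mathcal X)$.

Assumption A2 is automatic in the model of BHMN. Up to the logarithm, A4 only asks that the expected number of events in a smoothing window of dimension $r$ diverges.

**Theorem 1 (Existence and uniform rates).** *Under A1–A5, with probability tending to one, (3) has a unique solution in $\mathcal H$ and*
$$\int|\theta^{[l]}-\hat\theta|^2dy\le C\varrho^l\int|\theta^{[0]}-\hat\theta|^2dy,$$
*where $C$ and $\varrho<1$ do not depend on $n$. For every $A\in\mathcal S$,*
$$\|\hat\alpha_A-\alpha^\circ_A\|_\infty=O_P\Big(h^{p+1}+\sqrt{\frac{\log n}{nh^{|A|}}}+\frac{\log^2n}{nh^r}\Big).$$

To describe the bias, let $K^*(v)=\pi(0)^T\pi(v)K(v)$, $K_A^*=\int K^*dv_{-A}$ and
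$$b=\sum_{|\gamma|=p+1}\frac{\partial^\gamma\alpha^\circ}{\gamma!}\int v^\gamma K^*(v)\,dv.\tag{4}$$
For $p=1$ we have $K^*=K$ and $b=\frac12\int u^2k(u)\,du\sum_j\partial_j^2\alpha^\circ$. For $p=0$ the function (4) vanishes. In that case let $b^{LC}$ be the projection onto $\mathcal A$ in $L_2(E\,dx)$ of $\beta^{LC}$, where
$$\begin{aligned}\beta^{LC}&=\int u^2k(u)\,du\sum_j\Big(\partial_j\alpha^\circ\,\partial_j\log E+\tfrac12\partial_j^2\alpha^\circ\Big),\\ \zeta_h(y)&=\sum_j\partial_j\alpha^\circ(y)\frac{\int_0^1(u-y_j)k_h(y_j,u)\,du}{\int_0^1k_h(y_j,u)\,du}.\end{aligned}\tag{5}$$
The boundary term $\zeta_h$ vanishes on $[2h,1-2h]^{d+1}$.

To describe the variance, let $\omega_A\in\mathcal A^A$ solve
$$I_{-S}(\omega_AE)=1,\qquad A\subseteq S\in\mathcal S.\tag{6}$$
By Lemma 1 in the appendix, $\omega_A$ exists, is unique and is continuous. For maximal $A$ it equals $1/E_A$, where $E_A$ denotes the marginal exposure $I_{-A}E$. Define $\sigma_A^2$ by
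$$\int_Q\sigma_A^2(u)\,du=\mathbb E\sum_{u\in Q}\Big(\int_0^1\mathbf 1\{X_A(t)=u\}\,\omega_A(X(t))\,dR(t)\Big)^2\tag{7}$$
for Borel sets $Q\subseteq[0,1]^A$. The sum has at most countably many nonzero terms. Residuals are first added over the time spent at a single value of $X_A$, and then squared. The martingale counterpart of $\sigma_A^2$ is
$$\tau_A^2=I_{-A}(\omega_A^2\alpha E).$$

Finally, let $\hat\theta_i$ solve (3) with $\hat O$ replaced by $o_i-m_i\hat\theta$, and put
$$\hat s_A^2=n^{-2}\sum_{i=1}^n\{(\pi(0)^T\hat\theta_i)_A\}^2.$$

**Theorem 2 (Limit distribution without the model).** *Under A1–A5 there are deterministic functions $b_{n,A}$, $A\in\mathcal S$, with the following properties.*

*(i) For almost every $x\in\mathcal X$,*
$$\Big(\sqrt{nh^{|A|}}\,\{\hat\alpha_A-\alpha_A^\circ-b_{n,A}\}(x_A)\Big)_{\emptyset\ne A\in\mathcal S}\to\mathcal N\big(0,\operatorname{diag}(v_A)\big),\qquad v_A=\sigma_A^2(x_A)\int(K_A^*)^2,$$
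*and $nh^{|A|}\hat s_A^2(x_A)\to v_A$ in probability. Moreover,*
$$\sqrt{nh^r}\Big\{\hat\alpha-\alpha^\circ-\sum_Ab_{n,A}\Big\}(x)\to\mathcal N\Big(0,\sum_{|A|=r}v_A\Big).$$

*(ii) At every interior point $x$,*
$$b_{n,A}(x_A)=h^{p+1}b_A(x_A)+o(h^{p+1})+O\Big(\frac{\log^2n}{nh^r}\Big).$$
*If $p=0$, $E\in C^1$ and $\alpha^\circ\in C^2$, the first two terms can be replaced by $(\zeta_h+h^2b^{LC})_A(x_A)+o(h^2)$.*

*(iii) If the model holds, (i) is true at every interior point, with $\sigma_A^2=\tau_A^2$. Without the model, the same is true for the subvector of components with $0\in A$.*

*(iv) Suppose that, almost surely, $\int\mathbf 1\{X_A=u\}Y\,dt=0$ for all $u$. Then $\sigma_A^2=\tau_A^2$ almost everywhere.*

For the structure (1), write $f_{[j]}=f_{\{j\}}+f_{\{0,j\}}$ for the total effect of covariate $j$.

**Corollary 1 (Time-varying effects).** *Take the structure (1), $p=1$ and $n^{1/6}h\to c_h\in(0,\infty)$, and assume A1–A3 and A5. At every interior point, whether or not the model holds, the variables $n^{1/3}(\hat\alpha_{[j]}-\alpha^\circ_{[j]})(t,z_j)$, $j=1,\dots,d$, converge jointly to independent normal variables. Their means and variances are the values at $(t,z_j)$ of*
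$$\frac{c_h^2}2\int u^2k(u)\,du\;(1-I_j)(\partial_0^2+\partial_j^2)\alpha^\circ_{[j]}\qquad\text{and}\qquad c_h^{-2}\Big(\int k^2\Big)^2\frac{I_{-\{0,j\}}(\alpha E)}{E_{\{0,j\}}^2}.$$

The proofs are in the appendix.

**Remark 1.** Take the additive structure, a correct model, $p\le1$ and $n^{1/5}h\to c_h$. Theorem 2 then gives the limits in Theorems 1 and 2 of BHMN, up to additive constants caused by the different norming of the components. The variance is $c_h^{-1}\int k^2\cdot I_{-\{j\}}(\alpha E)/E_{\{j\}}^2$. Their displayed formula has a superfluous factor $E_j^{-1}$ on the constant $\alpha^*$.

**Remark 2.** Let $a=|A|$ and $h\asymp n^{-1/(2p+2+a)}$. If $r-a\le p$, the last term in (ii) is negligible. Then $\hat\alpha_A$ attains the rate $n^{-(p+1)/(2p+2+a)}$ of $a$-dimensional smoothing. For $p\ge r-1$ this applies to every component, each with its own choice of $h$. In particular, with $p=1$ the one-dimensional components of (1) can still be estimated at rate $n^{-2/5}$. We do not claim that the last term in (ii) is sharp.

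**Remark 3.** If $v_A>0$ and the bias is negligible, $\hat\alpha_A\pm1.96\,\hat s_A$ has asymptotic coverage 95% for $\alpha_A^\circ$. By (iv), the martingale variance is also correct for covariates that never stay at one value.

## 5 Two examples with time-constant covariates

Let $A$ be maximal with $0\notin A$, and let $Z_A$ be constant in time with density $f$. Then (7) becomes
$$\sigma_A^2(z_A)=f(z_A)\,\mathbb E[R(1)^2\mid Z_A=z_A]\,/\,E_A(z_A)^2.$$
Both examples use the additive structure and uniformly distributed covariates. They satisfy the assumptions of BHMN except additivity.

**Recurrent events.** Let $d=2$ and $Y\equiv1$. Given $Z$, let $N$ be a Poisson process with rate $c\{1+(2Z_1-1)(2Z_2-1)\}$. Then $E\equiv1$, $\alpha^\circ\equiv c$ and
$$\tau_{\{1\}}^2=c,\qquad\sigma_{\{1\}}^2(z_1)=c+c^2(2z_1-1)^2/3.$$
For $z_1\ne1/2$ and large $c$, an undersmoothed interval based on the martingale variance has limiting coverage arbitrarily close to zero.

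**Censored survival times.** Let $d=1$. Let $m$ and $s^2$ be the mean and variance of the density proportional to $e^{-2t}$ on $[0,1]$. Take the failure hazard $1+(t-m)(2z-1)$ and the censoring hazard $1-(t-m)(2z-1)$. Then $E=e^{-2t}$ and $\alpha^\circ\equiv1$. Expanding $(N(1)-\int Y\,dt)^2$ gives
$$\mathbb E[R(1)^2\mid Z=z]=\int_0^1\{(1-2t)\alpha(t,z)+2t\}e^{-2t}dt,\qquad\frac{\sigma^2_{\{1\}}(z)}{\tau^2_{\{1\}}(z)}=1-2s^2(2z-1).$$
So the martingale variance can err in either direction.

## A Appendix

Like Mammen, Linton and Nielsen (1999), we treat the algorithm, the stochastic part and the bias in turn. Throughout, $n$ is large and constants $C$ do not depend on $n$ or $x$. Put
$$L=\log n,\qquad D=h^{-r},\qquad\Delta_n=(L^3D/n)^{1/2},\qquad a=|A|.$$
By A4, $L^{3/2}\Delta_n\to0$. Write $\|\cdot\|_{(q)}$ for the norm of $L_q(\mathbb P)$. We use two published inequalities.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $F_i$ be independent centred $m\times m$ matrices with $\|F_i\|\le c_1$. Suppose that $\|\sum\mathbb EF_iF_i^T\|\le c_2$ and $\|\sum\mathbb EF_i^TF_i\|\le c_2$. Then
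$$\mathbb P\Big(\Big\|\sum F_i\Big\|\ge t\Big)\le2m\exp\{-t^2/(2c_2+2c_1t/3)\}.$$

**Moment inequality** (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2). Let $W$ be a function of independent observations. Let $W^{(i)}$ be its value after observation $i$ is replaced by an independent copy, and put $V=\sum_i\mathbb E[(W-W^{(i)})^2\mid\text{original sample}]$. For $q\ge2$,
$$\|W-\mathbb EW\|_{(q)}\le4\sqrt q\,\|V^{1/2}\|_{(q)}.\tag{8}$$

### A.1 Convergence of backfitting

For $B\in\mathcal S$ let $P^Bf=\sum_{T:\,T\cup B\in\mathcal S}f_T$. This is a projection onto $\mathcal A^B$ and a linear combination of the $I_{-S}$, $S\in\mathcal S$. For $B\subseteq S\in\mathcal S$ we have $I_{-S}P^B=I_{-S}$. Moreover, $P^Bf=0$ if and only if $I_{-S}f=0$ for all these $S$.

Let $P$ act on coordinate $\gamma$ as $P^{\operatorname{supp}\gamma}$. With $\hat G\theta=P(\hat M\theta)$, equation (3) reads $\hat G\theta=P\hat O$.

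For $x\in\mathcal X$ and $0\le\epsilon\le1$, let $\|\cdot\|_{x,\epsilon}$ be the $L_2$ norm for the measure
$$\nu_{x,\epsilon}=\bigotimes_{j=0}^d(dy_j+\epsilon\,\delta_{x_j}).$$
When $\epsilon=h$ we write $\nu_x$, $\|\cdot\|_x$ and $\langle\cdot,\cdot\rangle_x$. Each $I_j$ has norm at most $\sqrt2$, and $\nu_{x,\epsilon}\{y_A=x_A\}\ge\epsilon^a$. Hence, for $\theta\in\mathcal H$,
$$|\theta_A(x_A)|\le C\epsilon^{-a/2}\|\theta\|_{x,\epsilon},\qquad\|\theta\|_\infty\le C\sqrt D\,\sup_x\|\theta\|_x.\tag{9}$$

**Lemma 1.** *Let $M$ be a Borel function on $\mathcal X$ whose values are symmetric matrices with eigenvalues in $[c,1/c]$. Then $PM$ is a bijection of $\mathcal H$. There are $C$ and $\epsilon_0>0$, depending only on $c,\mathcal S,p$, such that the inverse has norm at most $C$ for $\|\cdot\|_\infty$ and for every $\|\cdot\|_{x,\epsilon}$ with $\epsilon\le\epsilon_0$. If $M$ is continuous, the inverse preserves continuity. The same holds for scalar $M$ with $P^B,\mathcal A^B$ in place of $P,\mathcal H$.*

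*Proof.* Let $\tilde I_j$ be averaging over $y_j$ with respect to $(dy_j+\epsilon\delta_{x_j})/(1+\epsilon)$. Then
$$(\tilde I_j-I_j)f=\frac\epsilon{1+\epsilon}\big(f|_{y_j=x_j}-I_jf\big),$$
so $\tilde I_j-I_j$ has norm at most $C\sqrt\epsilon$ on $L_2(\nu_{x,\epsilon})$. Replacing each $I_j$ by $\tilde I_j$ turns $P$ into an orthogonal projection $\tilde P$ that fixes $\mathcal H$, and $\|P-\tilde P\|\le C\sqrt\epsilon$. For $\theta\in\mathcal H$ and small enough $\epsilon_0$,
$$\langle\theta,PM\theta\rangle_{x,\epsilon}=\langle\theta,M\theta\rangle_{x,\epsilon}+\langle\theta,(P-\tilde P)M\theta\rangle_{x,\epsilon}\ge\tfrac c2\|\theta\|^2_{x,\epsilon}.$$
Since $PM$ is also bounded, there is $t>0$ such that $1-tPM$ is a strict contraction of $\mathcal H$, uniformly over these norms. The series $t\sum_{l\ge0}(1-tPM)^l$ therefore converges geometrically in each of them. It also converges for $\|\cdot\|_\infty$, which is equivalent to $\sup_x\|\cdot\|_{x,\epsilon_0}$. Its sum is the inverse. If $M$ is continuous, every term preserves continuity. ∎

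With $M=E$, Lemma 1 gives existence and continuity of $\omega_A$, $\alpha^\circ$ and $b^{LC}$.

From now on $M=\mathbb Em_1$. This matrix is bounded. Its eigenvalues are bounded away from zero by A1, because $K_h(y,u)\ge h^{-d-1}K((u-y)/h)$ and $(u-y)/h$ covers an orthant of $[-1,1]^{d+1}$. So Lemma 1 applies to $G=PM$. Define
$$G_i=Pm_i,\qquad\theta_h=G^{-1}P\,\mathbb Eo_1,\qquad\xi_i=P(o_i-m_i\theta_h),\qquad\bar\xi=n^{-1}\sum_i\xi_i.$$
Then $\|\theta_h\|_\infty\le C$ and $\mathbb E\xi_i=0$.

We control single observations through $\bar N_i=1+N_i(1)$ and
$$\kappa(y,u)=\sum_{S\in\mathcal S}h^{-|S|}\mathbf 1\{|y_S-u_S|_\infty\le2h\},\qquad\kappa_i(y)=\int\kappa(y,X_i)(dN_i+Y_i\,dt).$$
We have $\kappa\le CD$, $\int\kappa(y,u)\,du\le C$ and $\int\kappa(y,u)\,\nu_x(dy)\le C$. It follows that
$$\mathbb E\kappa_i\le C,\qquad\int\kappa_i\,d\nu_x\le C\bar N_i,\qquad\|\kappa_i\|_x\le C\sqrt D\,\bar N_i.\tag{10}$$
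Since $P$ is built from the $I_{-S}$,
$$|Po_i|\le C\kappa_i,\qquad|G_i\theta|\le C\|\theta\|_\infty\kappa_i,\qquad|\xi_i|\le C\kappa_i.\tag{11}$$
The martingale isometry and A2 give
$$\mathbb E\Big(\int|f(X)|(dN+Y\,dt)\Big)^2\le C\int f^2du.\tag{12}$$
Apply (12) to $f(u)=\int|w(y)|\kappa(y,u)\,\nu_x(dy)$ and use Cauchy–Schwarz. For deterministic $w$ this yields
$$\mathbb E\Big(\int|w|\kappa_i\,d\nu_x\Big)^2\le C\|w\|_x^2.\tag{13}$$
Also, $\mathbb E\binom{N(t)}m=\mathbb E\int_0^t\binom{N(s-)}{m-1}\lambda\,ds\le(Ct)^m/m!$ by induction, so
$$\mathbb P(N(1)\ge m)\le C^m/m!.\tag{14}$$

Divide $[0,1]$ into $n^{d+12}$ equal intervals, and call their products *cells*. A *step function* is constant on cells. Let $m_i^\square$ and $o_i^\square$ be the step functions that agree with $m_i$ and $o_i$ at the cell centres. By A3 and $h\ge1/n$,
$$\|m_i^\square-m_i\|_\infty\le Cn^{-10},\qquad\|o_i^\square-o_i\|_\infty\le Cn^{-10}\bar N_i.\tag{15}$$

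**Lemma 2.** *There is an event $\mathcal G$ with $L^{-2}\log\mathbb P(\mathcal G^c)\to-\infty$ on which*
$$\max_i\bar N_i\le L^2,\qquad\Big\|n^{-1}\sum_i\kappa_i\Big\|_\infty\le C,\qquad\|(\hat G-G)\theta\|\le C\Delta_n\|\theta\|\quad(\theta\in\mathcal H).$$
*The last bound holds simultaneously for all norms $\|\cdot\|_x$ and for the norm of $L_2(dy)$.*

*Proof.* The first bound follows from (14). For the second, enlarge $2h$ to $3h$ in $\kappa$, so that it suffices to consider cell centres. After truncation to $\bar N_i\le L^2$, the summands lie in $[0,CDL^2]$ and have bounded mean. Bernstein's inequality gives a failure probability of at most $n^C\exp\{-n/(CDL^2)\}$.

For the third bound, (15) allows us to work with $F_i=Pm_i^\square P$ on $L_2(\nu_x)$. Both $I_j$ and its adjoint are dominated by integration over $y_j$ with respect to $dy_j+h\delta_{x_j}$. Hence $|P\theta|^2$ and $|P^*\theta|^2$ are at most $C\sum_{S\in\mathcal S}\int|\theta|^2\,\nu_x(dy_{-S})$. Furthermore,
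$$|m_i^\square(y)|\le C\int\prod_jh^{-1}\mathbf 1\{|y_j-X_{ij}|\le2h\}\,Y_i\,dt,$$
and each factor has integral at most 5 with respect to $dy_j+h\delta_{x_j}$. By Cauchy–Schwarz,
$$\langle\eta,F_i\theta\rangle_x^2\le C\int|\eta|^2\bar\kappa_i\,d\nu_x\int|\theta|^2\bar\kappa_i\,d\nu_x,\qquad\bar\kappa_i=\int\kappa(\cdot,X_i)Y_i\,dt.$$
Since $\bar\kappa_i\le CD$ and $\mathbb E\bar\kappa_i\le C$, the norms of $F_i$, $\mathbb EF_i^*F_i$ and $\mathbb EF_iF_i^*$ are at most $CD$.

Next we reduce to matrices. Decompose $L_2(dy_j+h\delta_{x_j})$ orthogonally as $V_0\oplus V_1\oplus\cdots$. The space $V_0$ consists of the step functions with a free value at $x_j$. For $l\ge1$, the functions in $V_l$ vanish at $x_j$ and are otherwise, on each interval, a multiple of the rescaled Legendre polynomial of degree $l$. Every $V_l$ is invariant under $I_j$ and under multiplication by step functions. These operators act in the same way on all $V_l$ with $l\ge1$.

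So $F_i$ is block diagonal with respect to the tensor products of these spaces. Each block has dimension at most $n^C$. It depends only on which indices $l$ vanish and on the cell containing $x$, so there are at most $n^C$ different blocks. The matrix Bernstein inequality with $t=n\Delta_n$ and a union bound give a failure probability of at most $n^C\exp(-L^3/C)$. The same argument without atoms covers $L_2(dy)$. ∎

**Proposition 1 (Convergence of backfitting).** *On $\mathcal G$ the following hold.*

*(a) $\hat G$ is a bijection of $\mathcal H$. In every norm $\|\cdot\|_x$, we have $\|\hat G^{-1}\|\le C$ and $\|\hat G^{-1}-G^{-1}\|\le C\Delta_n$.*

*(b) $\hat\theta-\theta_h$ is bounded by $C\sqrt n$ and is uniformly within $n^{-2}$ of a step function.*

*(c) The algorithm is well defined and converges as stated in Theorem 1.*

*Proof.* (a) By Lemmas 1 and 2, the series $\sum_l\{G^{-1}(G-\hat G)\}^lG^{-1}$ converges geometrically in every $\|\cdot\|_x$, uniformly in $x$. By (9) it also converges for $\|\cdot\|_\infty$, and its sum has norm at most $C\sqrt D$ there.

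(b) By (11), $\|P\hat O\|_\infty\le C$, so $\|\hat\theta\|_\infty\le C\sqrt n$. Replace $m_i,o_i$ by $m_i^\square,o_i^\square$. By (15), $\hat G$ stays invertible and $\hat\theta$ changes by $O(n^{-9})$. The new operator maps the finite-dimensional space of step functions in $\mathcal H$ injectively into itself. So the new solution is a step function. The same argument applies to $\theta_h$.

(c) We use the standard argument for subspace correction methods (Xu, 1992). By Lemma 2, the norm $\|\theta\|^2=\int\theta^T\hat M\theta\,dy$ is uniformly equivalent on $\mathcal H$ to that of $L_2(dy)$. Let $\mathcal H_S$ consist of the elements that depend only on $y_S$ and whose coordinates outside $\Gamma_S$ vanish. Equivalence on $\mathcal H_S$ and continuity show that $\hat M_S$ is uniformly positive definite. An update projects the error onto the orthogonal complement of $\mathcal H_S$.

Let $e_0,\dots,e_m$ be the errors during a cycle through the maximal sets $S_1,\dots,S_m$. Then
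$$s^2:=\sum_l\|e_l-e_{l-1}\|^2=\|e_0\|^2-\|e_m\|^2.$$
Grouping the components of the coordinates of $e_m$ gives $e_m=\sum_l\eta_l$ with $\eta_l\in\mathcal H_{S_l}$ and $\|\eta_l\|\le C\|e_m\|$. Hence $\|e_m\|^2=\sum_l\langle\eta_l,e_m-e_l\rangle\le C\|e_m\|s$. It follows that $\|e_m\|^2\le C^2(1+C^2)^{-1}\|e_0\|^2$. ∎

### A.2 The stochastic part

Put $\Theta=\hat\theta-\theta_h$ on $\mathcal G$ and $\Theta=0$ elsewhere. For a fixed vector $c$, a set $A\in\mathcal S$ and $x\in\mathcal X$, let
$$\ell(\theta)=(c^T\theta)_A(x_A),\qquad W=\ell(\Theta)-\ell(G^{-1}\bar\xi).$$
Take $q=L$, and let $\Lambda$ be the $(q)$-norm of $\|\Theta\|_\infty$. It is finite by Proposition 1(b).

**Proposition 2 (Stochastic part).** *We have $\Lambda\le C\Delta_n$. Uniformly in $x$,*
$$\|\ell(G^{-1}\bar\xi)\|_{(q)}\le C\sqrt{\frac L{nh^a}},\qquad\|W-\mathbb EW\|_{(q)}=o\big((nh^a)^{-1/2}\big),\qquad|\mathbb EW|\le\frac{CDL^2}n.$$

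*Proof.* All variables below are bounded by a fixed power of $n$ times the largest $\bar N_i$ involved. By (14), Lemma 2 and Cauchy–Schwarz, their restrictions to $\mathcal G^c$, or to a resampled version of $\mathcal G^c$, have $(q)$-norms smaller than every power of $1/n$. We omit these terms.

By (9) and the Riesz theorem, $\ell G^{-1}=\langle w,\cdot\rangle_x$ on $\mathcal H$, with $w$ in the closure of $\mathcal H$. On $\mathcal G$, likewise $\ell\hat G^{-1}=\langle\hat w,\cdot\rangle_x$. Proposition 1(a) gives
$$\|w\|_x+\|\hat w\|_x\le Ch^{-a/2},\qquad\|\hat w-w\|_x\le C\Delta_nh^{-a/2}.$$

*Linear term.* By (11) and (13), $\langle w,\xi_i\rangle_x$ has variance at most $Ch^{-a}$. By (10) it is bounded by $Ch^{-a/2}\sqrt DL^2$ when $\bar N_i\le L^2$. The moment form of Bernstein's inequality bounds the $(q)$-norm of the average by $C(nh^a)^{-1/2}(\sqrt L+L^3\sqrt{D/n})$. By A4 this proves the first bound.

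*Fluctuation of $W$.* Replace observation $i$ by an independent copy, and mark the resulting objects by a prime. On $\mathcal G\cap\mathcal G'$,
$$\hat G(\Theta-\Theta')=n^{-1}\{\xi_i-\xi_i'-(G_i-G_i')\Theta'\}.\tag{16}$$
By (9)–(11),
$$\|\Theta-\Theta'\|_\infty\le\frac{CDL^2}n(1+\|\Theta'\|_\infty).\tag{17}$$
In particular, $\|\Theta'\|_\infty\le C(\Delta_n+\|\Theta\|_\infty)$. Applying $\ell\hat G^{-1}$ to (16) gives
$$n|W-W'|=\big|\langle\hat w-w,\xi_i-\xi_i'\rangle_x-\langle\hat w,(G_i-G_i')\Theta'\rangle_x\big|\le C\int\psi\,(\kappa_i+\kappa_i')\,d\nu_x,$$
where $\psi=|\hat w-w|+(\Delta_n+\|\Theta\|_\infty)|\hat w|$. The function $\psi$ depends only on the original sample and is the same for all $i$. By Cauchy–Schwarz, (10) and Lemma 2,
$$\frac1n\sum_i\Big(\int\psi\kappa_i\,d\nu_x\Big)^2\le CL^2\|\psi\|_x^2\le CL^2h^{-a}(\Delta_n+\|\Theta\|_\infty)^2.\tag{18}$$
By (13), the conditional expectations of the terms with $\kappa_i'$ obey the same bound. Now (8) yields
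$$\|W-\mathbb EW\|_{(q)}\le CL^{3/2}(nh^a)^{-1/2}(\Delta_n+\Lambda).\tag{19}$$

*Mean of $W$.* On $\mathcal G$ we have $\hat G\Theta=\bar\xi$, so $W=-\ell G^{-1}(\hat G-G)\Theta$. Since $\Theta'$ is independent of observation $i$, we have $\mathbb E(G_i-G)\Theta'=0$. By (11), (17) and independence, at every $y$,
$$|\mathbb E(G_i-G)\Theta(y)|\le\frac{CDL^2}n\,\mathbb E\big[(\kappa_i(y)+1)(1+\|\Theta'\|_\infty)\big]\le\frac{CDL^2}n(1+\Lambda).$$
Average over $i$. Both $\ell$ and $G^{-1}$ are bounded for $\|\cdot\|_\infty$, so Fubini's theorem gives
$$|\mathbb EW|\le CDL^2(1+\Lambda)/n.\tag{20}$$

*Bound on $\Lambda$.* The three estimates imply $\|\ell(\Theta)\|_{(q)}\le C\Delta_n(1+\Lambda)$. Sum over $A$ and over the coordinate vectors $c$, and take the maximum over cell centres. The maximum costs a factor $n^{C/q}=e^C$. Proposition 1(b) then gives $\Lambda\le C\Delta_n(1+\Lambda)$, and hence $\Lambda\le C\Delta_n$. Inserting this into (19) and (20) completes the proof. ∎

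### A.3 The bias part

Put $\alpha_h=\pi(0)^T\theta_h$.

**Proposition 3 (Bias part).** *Uniformly over $y,u\in\mathcal X$ with $|u-y|_\infty\le h$,*
$$\pi((u-y)/h)^T\theta_h(y)-\alpha^\circ(u)=O(h^{p+1}).\tag{21}$$
*At interior points $x$, we have $(\alpha_h-\alpha^\circ-h^{p+1}b)_A(x_A)=o(h^{p+1})$. If $p=0$, $E\in C^1$ and $\alpha^\circ\in C^2$, then $(\alpha_h-\alpha^\circ-\zeta_h-h^2b^{LC})_A(x_A)=o(h^2)$.*

*Proof.* Write $v=(u-y)/h$. For $\operatorname{supp}\gamma\subseteq S\in\mathcal S$, the integral of $\pi_\gamma(v)K_h(y,u)$ over $y_{-S}$ depends on $u$ only through $u_S$. So (2) gives the exact identity
$$G\theta_h=PO^\circ,\qquad O^\circ(y)=\int\pi(v)K_h(y,u)\alpha^\circ(u)E(u)\,du.$$

Call a sequence of functions $e_h$ *null* if it is uniformly bounded and tends to zero at every interior point. For interior $x$, the measure $\nu_{x,\epsilon_0}$ does not charge the boundary, so $\|e_h\|_{x,\epsilon_0}\to0$. By Lemma 1 and (9), all components of $G^{-1}Pe_h$ then tend to zero at $x$.

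The derivative $\partial^\gamma\alpha^\circ$ lies in $\mathcal A^{\operatorname{supp}\gamma}$ if $\operatorname{supp}\gamma\in\mathcal S$, and vanishes otherwise. The monomial $v^\gamma$ is a combination of the $\pi_{\gamma'}$ with $\gamma'\le\gamma$. Hence Taylor's formula takes the form
$$\alpha^\circ(u)=\pi(v)^T\theta^\circ(y)+h^{p+1}\{H(y,v)+o(1)\},\qquad H(y,v)=\sum_{|\gamma|=p+1}\frac{\partial^\gamma\alpha^\circ(y)v^\gamma}{\gamma!},$$
uniformly, with $\theta^\circ\in\mathcal H$ and $\pi(0)^T\theta^\circ=\alpha^\circ$. For the same reason, $\beta(y)=\int\pi(v)H(y,v)K(v)\,dv$ lies in $\mathcal H$. Also $\pi(0)^T\beta=b$.

At interior points, $M\to E\cdot\mathrm{Id}$ and $h^{-p-1}(O^\circ-M\theta^\circ)\to E\beta$. So $e_h=h^{-p-1}(O^\circ-M\theta^\circ)-M\beta$ is null, and
$$\theta_h=\theta^\circ+h^{p+1}(\beta+G^{-1}Pe_h).$$
This proves the first two claims.

For the last claim, note that $\zeta_h\in\mathcal A$. The function $u\mapsto\nabla\alpha^\circ(y)^T(u-y)-\zeta_h(y)$ integrates to zero against $K_h(y,u)\,du$. Expanding $\alpha^\circ$ and $E$ therefore shows that $g_h=h^{-2}\{O^\circ-M(\alpha^\circ+\zeta_h)\}$ is uniformly bounded and tends to $E\beta^{LC}$ at interior points. Since $P(E\beta^{LC})=P(Eb^{LC})$,
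$$G(\alpha_h-\alpha^\circ-\zeta_h-h^2b^{LC})=h^2P\{g_h-E\beta^{LC}+(E-M)b^{LC}\}.$$
The sequence in braces is null. ∎

### A.4 The limiting variance

From now on $x$ is interior, $A\ne\emptyset$, and $c=\pi(0)$ in the definition of $\ell$. Define
$$U_{iA}=h^{-a/2}\int K_A^*\Big(\frac{X_{iA}-x_A}h\Big)\omega_A(X_i)\,dR_i.$$
As a function of $X_i$, the integrand belongs to $\mathcal A$. So $\mathbb EU_{iA}=0$ by (2).

**Lemma 3.** $\mathbb E\{h^{a/2}\ell(G^{-1}\xi_i)-U_{iA}\}^2\to0$.

*Proof.* Put $B_\gamma=A\cup\operatorname{supp}\gamma$. For $\theta\in\mathcal H$ we have $(\theta_\gamma)_A=0$ unless $B_\gamma\in\mathcal S$. With sums over these $\gamma$, and with integrals taken at $y_A=x_A$, define
$$\tilde\ell(g)=\sum_\gamma\pi_\gamma(0)\int\omega_{B_\gamma}\,g_\gamma\,dy_{-A}.$$
Each $\omega_{B_\gamma}$ is a sum of functions of $y_S$ with $B_\gamma\subseteq S\in\mathcal S$. Hence $\tilde\ell(Pg)=\tilde\ell(g)$, and
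$$\tilde\ell(G\theta)=\tilde\ell(E\theta)+\tilde\ell((M-E\cdot\mathrm{Id})\theta).$$
By Cauchy–Schwarz and dominated convergence, the last term is $o(h^{-a/2})\|\theta\|_x$.

In $\tilde\ell(E\theta)$, split $\theta_\gamma$ into its components $(\theta_\gamma)_T$. If $T\supseteq A$, apply (6) to $\omega_{B_\gamma}$ with $S=T\cup\operatorname{supp}\gamma$. The integral becomes $\int(\theta_\gamma)_T\,dy_{-A}$, which equals $(\theta_\gamma)_A(x_A)$ for $T=A$ and zero otherwise. If $T\not\supseteq A$, the integral is at most $Ch^{-|T\cap A|/2}\|\theta\|_x$ in absolute value. Therefore
$$|\ell(G^{-1}g)-\tilde\ell(g)|\le o(h^{-a/2})\|g\|_x,\qquad g\in\mathcal H.$$
By the Riesz theorem, (11) and (13), we may replace $\ell(G^{-1}\xi_i)$ by $\tilde\ell(o_i-m_i\theta_h)$, with mean squared error $o(h^{-a})$. By (21) and (12), we may replace this in turn by $\int\varphi_h(X_i)\,dR_i$, where
$$\varphi_h(u)=\sum_\gamma\pi_\gamma(0)\int\omega_{B_\gamma}(y)\,\pi_\gamma\Big(\frac{u-y}h\Big)K_h(y,u)\,dy_{-A}.$$

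The function $h^a\varphi_h$ is bounded and vanishes unless $|u_A-x_A|_\infty\le h$. The $\omega_B$ are uniformly continuous, and $\int\pi_lk=0$ for $l\ge1$. So, uniformly on $[h,1-h]^{d+1}$,
$$h^a\varphi_h(u)=\omega_A(u)K_A^*((u_A-x_A)/h)+o(1).$$
The remaining part of the set $\{|u_A-x_A|_\infty\le h\}$ has measure $O(h^{a+1})$. A last application of (12) proves the lemma. ∎

**Lemma 4.** *For almost every $x$, we have $\mathbb EU_{1A}U_{1B}\to v_A\mathbf 1\{A=B\}$. In the cases of Theorem 2(iii), this holds at every interior $x$ with $\sigma_A^2=\tau_A^2$. Theorem 2(iv) holds.*

*Proof.* Let $\rho_A$ and $\mu_A$ be the images of $\omega_A(X)\,dR$ and $dN+Y\,dt$ under $t\mapsto X_A(t)$. Then $|\rho_A|\le C\mu_A$. The total mass of $\mu_A$ is square integrable, and $\mathbb E\mu_A$ has a bounded density. So the right side of (7), which equals $\mathbb E\sum_{u\in Q}\rho_A(\{u\})^2$, is a finite absolutely continuous measure. Thus $\sigma_A^2$ is well defined.

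We have
$$\mathbb EU_{1A}^2=h^{-a}\,\mathbb E\iint K_A^*\Big(\frac{u-x_A}h\Big)K_A^*\Big(\frac{u'-x_A}h\Big)\rho_A(du)\rho_A(du').$$
The diagonal $u=u'$ contributes $\int K_A^*(v)^2\sigma_A^2(x_A+hv)\,dv$. This tends to $v_A$ at Lebesgue points of $\sigma_A^2$.

For the off-diagonal part, let $f_m$ be the density of the measure
$$Q\mapsto\mathbb E\iint\mathbf 1\{u\in Q,\ 0<|u-u'|_\infty\le1/m\}\,\mu_A(du)\mu_A(du').$$
The $f_m$ decrease, and their integrals tend to zero by dominated convergence. So $f_m\to0$ almost everywhere. Let $Q_A$ be the cube $\{|u-x_A|_\infty\le h\}$. Once $2h\le1/m$, the off-diagonal part is at most $Ch^{-a}\int_{Q_A}f_m$ in absolute value. At a common Lebesgue point of the $f_m$, its limit superior is at most $Cf_m(x_A)$ for every $m$. It therefore tends to zero for almost every $x$.

For $A\ne B$,
$$|\mathbb EU_{1A}U_{1B}|\le Ch^{-(|A|+|B|)/2}\,\mathbb E[\mu_A(Q_A)\,\mu_{B\setminus A}(Q_{B\setminus A})],$$
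where $\mu_\emptyset$ is the total mass. The finite measure $\mathbb E[\mu_A\otimes\mu_{B\setminus A}]$ has a finite derivative at Lebesgue-almost every point. At such points the bound is $O(h^{|A\cup B|-(|A|+|B|)/2})=o(1)$. This proves the first claim.

Now write $dR=(dN-\lambda\,dt)+(\lambda-\alpha^\circ(X)Y)\,dt$, and split $U_{1A}$ accordingly into a martingale part and a drift part. By the martingale isometry, the martingale parts have covariances
$$h^{-(|A|+|B|)/2}\int K_A^*\Big(\frac{u_A-x_A}h\Big)K_B^*\Big(\frac{u_B-x_B}h\Big)(\omega_A\omega_B\alpha E)(u)\,du.$$
At every interior $x$, these tend to $\mathbf 1\{A=B\}\,\tau_A^2(x_A)\int(K_A^*)^2$.

If the model holds, the drift part is zero. In general it is bounded by $Ch^{-a/2}\int\mathbf 1\{X_A\in Q_A\}Y\,dt$, and this integral has mean $O(h^a)$. If $0\in A$, the integral is also at most $2h$, so the drift part has second moment $O(h)$. This proves the second claim.

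Under the condition in Theorem 2(iv), the image of the drift under $X_A$ has no atoms. The off-diagonal estimate then shows that the drift part tends to zero in mean square for almost every $x$. Comparing the two limits of $\mathbb EU_{1A}^2$ gives $\sigma_A^2=\tau_A^2$ almost everywhere. ∎

### A.5 Proofs of the theorems

*Proof of Theorem 1.* Existence, uniqueness and convergence follow from Proposition 1. Proposition 2 bounds $\|\ell(\Theta)\|_{(q)}$ by $C\{\sqrt{L/(nh^a)}+DL^2/n\}$, uniformly in $x$. Taking the maximum over cell centres costs a constant factor, and Proposition 1(b) extends the bound to all points. Finally, (21) with $u=y$ gives $\|\alpha_h-\alpha^\circ\|_\infty=O(h^{p+1})$. ∎

*Proof of Theorem 2 and Corollary 1.* For every $A\in\mathcal S$ put
$$b_{n,A}(x_A)=(\alpha_h-\alpha^\circ)_A(x_A)+\mathbb EW.$$
Part (ii) follows from Propositions 2 and 3, and part (iv) is in Lemma 4. Proposition 2 and (13) show that, at every point and also for $A=\emptyset$,
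$$\{\hat\alpha_A-\alpha_A^\circ-b_{n,A}\}(x_A)=\ell(G^{-1}\bar\xi)+o_P\big((nh^a)^{-1/2}\big)=O_P\big((nh^a)^{-1/2}\big).\tag{22}$$
For interior $x$ and $A\ne\emptyset$, Lemma 3 turns this into
$$\sqrt{nh^a}\,\{\hat\alpha_A-\alpha_A^\circ-b_{n,A}\}(x_A)=n^{-1/2}\sum_iU_{iA}+o_P(1).$$
We have $|U_{iA}|\le Ch^{-a/2}\bar N_i$. For fixed $\varepsilon>0$, A4 shows that $U_{iA}^2>\varepsilon n$ forces $\bar N_i>L^2$. So (14) gives the Lindeberg condition. Lemma 4 and the multivariate central limit theorem prove the joint limits in (i) and (iii).

For the standard errors, on $\mathcal G$,
$$\ell(\hat\theta_i)-\ell(G^{-1}\xi_i)=\langle\hat w-w,\xi_i\rangle_x-\langle\hat w,G_i\Theta\rangle_x.$$
By (11) and (18), the average of the squares of these differences is $O_P(L^2\Delta_n^2h^{-a})=o_P(h^{-a})$. With Lemma 3, this gives
$$nh^a\hat s_A^2(x_A)=n^{-1}\sum_iU_{iA}^2+o_P(1).$$
Truncate to $\bar N_i\le L^2$, which is harmless by (14). The summands then have bounded mean and are at most $CDL^4=o(n)$. So their average tends to $v_A$ in probability.

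The limit for $\hat\alpha(x)$ and Corollary 1 follow by adding components. By (22), the random errors of components of order less than $r$ are negligible. In Corollary 1, all components of order two contain time, so part (iii) applies. ∎
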